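\documentclass[sigconf,nonacm]{acmart}

\newcommand{\E}{\mathbb E}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\softmax}{\operatorname{softmax}}

\title[One Inequality for Watermark Evidence]{Watermark Evidence under Bounded Logit Change: One Inequality for the Exact Envelope and the Sharp Span Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Editing a watermarked open-weight language model perturbs its logits and can weaken the evidence that a verifier collects. Shekhar, Samaraweera, and Howard determined the lowest expected evidence under a perturbation of bounded span, and bounded the change in evidence by a sharp hyperbolic-tangent expression. Their proof solves two separate optimization problems. We give a shorter, self-contained proof of their full theorem. Centering the token scores at their \emph{modified} mean yields a one-line inequality. Rearranging it gives the exact envelope, and a chord estimate followed by $4xy\le(x+y)^2$ turns it into the span bound. Neither deduction needs calculus, an exchange argument, a root equation, total variation, or a separate treatment of degenerate cases. The same inequality gives the equality cases, the span needed to reach a target evidence level, and the worst-case exponential moment.
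\end{abstract}

\maketitle

\section{Introduction}

A text watermark biases a language model's sampling so that its output can later be identified~\cite{kirchenbauer}. OpenStamp stores the bias in the released weights and scores text by the log-likelihood ratio of the marked and base models~\cite{openstamp}. Anyone holding those weights can quantize, prune, or fine-tune them. At each prefix the edit adds a residual to the logits, while the verifier's token scores stay fixed.

Shekhar, Samaraweera, and Howard~\cite{source} ask how far the expected score can move when only the span of this residual is bounded. Their main theorem~\cite[Theorem~4.1]{source} consists of an integral identity for the change, an exact lower envelope, and a sharp bound in terms of two spans. The identity follows at once from the softmax derivative. The other two parts carry the difficulty, and the earlier proofs known to us treat them by separate arguments.

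Our observation is that both follow from one estimate: \emph{the loss of evidence is at most $e^R-1$ times the expected shortfall of the score below its new mean}, where $R$ bounds the span. The new mean appears on both sides, and solving for it produces each conclusion. The contributions are the following.

\begin{itemize}
\item We prove every assertion of~\cite[Theorem~4.1]{source}, including attainment and sharpness, without invoking an earlier result.
\item We read off all equality cases of the span bound, and write the target radius of~\cite[Corollary~4.3]{source} in a form that needs no sorting or minimization.
\item We recover the moment envelope of~\cite[Theorem~4.4]{source} from the same argument.
\end{itemize}

Section~\ref{sec:related} credits the ingredients, and Section~\ref{sec:model} fixes notation. Section~\ref{sec:results} states the results, and Section~\ref{sec:comparison} compares the argument with earlier ones. Complete proofs are in Appendix~\ref{app:proofs}.

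\section{Related Work}\label{sec:related}

\paragraph{Worst-case means under bounded reweighting.}
The envelope has classical counterparts. For the density-ratio classes of DeRobertis and Hartigan~\cite{derobertis}, the least mean of $f$ under weights in $[1,\rho]$ is the solution $\eta$ of
\begin{equation}
 \E(f-\eta)_+=\rho\,\E(\eta-f)_+,
 \label{eq:root}
\end{equation}
where $x_+=\max\{x,0\}$. In risk theory this is the dual representation of an expectile~\cite{bellini,delbaen}. Delbaen derives a quantile form of the envelope from the extreme points of the class~\cite[Theorems~3 and~4]{delbaen}, and Aronow and Lee obtain threshold weights for sample means~\cite{aronow}. Clearing a denominator and comparing signs is the device behind~\eqref{eq:root} and Dinkelbach's fractional programming~\cite{dinkelbach}. Lemma~\ref{lem:shortfall} uses that device at the mean of an arbitrary residual, so the optimum never has to be located.

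\paragraph{The hyperbolic-tangent bound.}
The span bound is the two-row case of the Birkhoff--Hopf oscillation inequality~\cite{birkhoff,hopf}, for which elementary proofs are known~\cite{bauer,eveson}. Reeb, Kastoryano, and Wolf prove its total-variation form by a decomposition and the arithmetic--geometric mean (AM--GM) inequality~\cite[Proposition~7]{reeb}. Cohen and Fausti examine the vertices of Hilbert-metric balls~\cite[Theorem~5.1]{cohen}. Wu and Xu maximize the gain in probability of one event and give the two-token extremal example~\cite[Lemma~1]{wu}. We use that example and the AM--GM finish, together with the chord estimate familiar from the Edmundson--Madansky bound~\cite{madansky}. Our contribution is the joint derivation from one inequality; the bounds and these tools are known.

\section{Model}\label{sec:model}

\subsection{Paired models and token scores}

We work at one prefix, in the notation of~\cite{source}. The vocabulary $\mathcal V$ has $V$ tokens, and vectors in $\mathbb R^V$ are treated as functions on it. Base logits $z$ and a watermark shift $d$, both arbitrary in $\mathbb R^V$, determine
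\[
 p=\softmax(z),\quad q=\softmax(z+d),\quad \ell=\log(q/p),
\]
where $\softmax(x)=e^x/\sum_v e^{x(v)}$. The score $\ell$ equals $d$ plus a constant. Its mean before modification is $k_1=\E_q\ell=D_{\mathrm{KL}}(q\Vert p)$.

\subsection{Modifications and span budgets}

A modification adds a residual $r\in\mathbb R^V$ to the marked logits. The resulting law and mean score are
\begin{equation}
 \widetilde q=\softmax(z+d+r)=\frac{q\,e^r}{\E_q e^r},
 \qquad \widetilde\mu=\E_{\widetilde q}\,\ell.
 \label{eq:tilt}
\end{equation}
Adding a constant to $r$ does not affect $\widetilde q$. The span of a vector is $\osc(x)=\max x-\min x$. Given a budget $R\ge0$, we put $\rho=e^R$ and call $r$ \emph{admissible} if $\osc(r)\le R$. The indicator of a token set $B$ is $\mathbf 1_B$.

\section{Results}\label{sec:results}

\subsection{From one inequality to both evidence bounds}

A residual lowers a mean by giving extra weight to low values. After normalization, no token receives an extra weight greater than $\rho-1$. This limits the loss.

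\begin{lemma}[Shortfall inequality]\label{lem:shortfall}
Let $r$ be admissible, let $f\in\mathbb R^V$, and put $m=\E_{\widetilde q}f$. Then
\begin{equation}
 \E_q f-m\le(\rho-1)\,\E_q(m-f)_+.
 \label{eq:key}
\end{equation}
\end{lemma}

The theorem below is Theorem~4.1 of Shekhar et al.~\cite{source}.

\begin{theorem}[Drift, envelope, and span bound]\label{thm:main}
The following hold for all $z,d\in\mathbb R^V$.
\begin{enumerate}
\item[(a)] Given any $r$, let $q_u=\softmax(z+d+ur)$ and $\Sigma_u=\operatorname{diag}(q_u)-q_uq_u^\top$. Then
\[
 \widetilde\mu-k_1=\langle\widetilde q-q,d\rangle
 =\int_0^1 d^\top\Sigma_u r\,du.
\]
\item[(b)] List the tokens as $v_1,\dots,v_V$ by nondecreasing score. For $0\le j\le V$, let $B_j=\{v_1,\dots,v_j\}$, $Q_j=q(B_j)$, and $C_j=\E_q[\ell\,\mathbf 1_{B_j}]$. For each $R\ge0$,
\[
 \min_{\osc(r)\le R}\widetilde\mu=\min_{0\le j\le V}F_j,
 \qquad
 F_j=\frac{k_1+(\rho-1)C_j}{1+(\rho-1)Q_j},
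\]
and one of the residuals $R\,\mathbf 1_{B_j}$ is a minimizer.
\item[(c)] Every $r$ satisfies
\[
 |\widetilde\mu-k_1|
 \le\osc(d)\tanh\frac{\osc(r)}4
 \le\frac{\osc(d)\osc(r)}4.
\]
For each $V\ge2$ and any prescribed values of the two spans, some $z,d,r$ give equality in the first bound.
\end{enumerate}
\end{theorem}

Parts (b) and (c) correspond to two ways of handling the right side of~\eqref{eq:key}. Evaluated exactly for $f=\ell$, the shortfall is $\widetilde\mu Q_j-C_j$ for some $j$, and the lemma reads $\widetilde\mu\ge F_j$. Bounded by a chord, it gives $(D+\Delta)^2\le\rho(D-\Delta)^2$ for $D=\osc(d)$ and $\Delta=|\widetilde\mu-k_1|$. A square root then gives~(c).

Each step has an evident equality condition, so the proof also identifies the extremal modifications.

\begin{corollary}[When is the span bound attained?]\label{cor:equality}
Suppose $D=\osc(d)$ and $R=\osc(r)$ are positive. Then $|\widetilde\mu-k_1|=D\tanh(R/4)$ if and only if there is a set $B$ with $q(B)=1/(1+e^{R/2})$ such that, up to additive constants, $r=R\,\mathbf 1_B$ and $d=\pm D\,\mathbf 1_B$.
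\end{corollary}

\subsection{From mean evidence to targets and moments}

Solving~\eqref{eq:key} for $\rho$ gives the span an attacker needs to reach a chosen mean.

\begin{corollary}[What span reaches a given target?]\label{cor:radius}
Let $\min\ell<\eta<k_1$. The least span of a residual with $\widetilde\mu\le\eta$ is
\[
 R^\star(\eta)=\log\frac{\E_q(\ell-\eta)_+}{\E_q(\eta-\ell)_+}.
\]
The residual $R^\star(\eta)\mathbf 1_{\{\ell<\eta\}}$ has mean score exactly $\eta$.
\end{corollary}

This recovers the classical equation~\eqref{eq:root}. It also evaluates the minimum over $j$ in~\cite[Corollary~4.3]{source}, because $\max_j(\eta Q_j-C_j)=\E_q(\eta-\ell)_+$. Given $q$, $\ell$, and $\eta$, the radius takes one pass over the unsorted vocabulary.

The sequence-level certificate of~\cite{source} requires the largest conditional mean of $e^{\lambda\ell}$ for $\lambda<0$. This is the case $f=e^{\lambda\ell}$ of the next statement, which is their Theorem~4.4.

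\begin{corollary}[Worst-case payoff]\label{cor:moment}
For $f\in\mathbb R^V$ and $\theta\in[0,1]$, let $U_f(\theta)$ be the maximum of $\E_q[gf]$ over $g\in[0,1]^V$ with $\E_q g=\theta$. Then
\[
 \max_{\osc(r)\le R}\E_{\widetilde q}f
 =\max_{0\le\theta\le1}
 \frac{\E_q f+(\rho-1)U_f(\theta)}{1+(\rho-1)\theta}.
\]
Some maximizing $\theta$ is the $q$-mass of an initial segment of the tokens listed by nonincreasing $f$.
\end{corollary}

\section{Comparison of Proofs}\label{sec:comparison}

Table~\ref{tab:steps} lists the steps in three proofs of Theorem~\ref{thm:main}(b) and~(c). Relative to~\cite{source}, ours removes the reparameterization, the exchange argument, and both optimizations by differentiation.

A stronger baseline combines the shortest earlier arguments we know: the root characterization~\eqref{eq:root} for (b), and the total-variation bound of~\cite{reeb} for (c). That combination is already free of calculus, so the saving against it is smaller. It must still produce a root and show that a residual attains it. It then starts afresh with a second estimate, on a distance between laws, and converts that distance back to a difference of means. Using~\cite{wu} for the second estimate leaves this structure in place. Our proof has none of these steps. Since~\eqref{eq:key} holds for every residual and is already a statement about means, it serves both parts. We divide only by quantities that are at least one, so zero spans and tied scores need no separate argument.

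\begin{table*}[t]
\caption{Steps needed for the envelope and the span bound. The drift identity and the extremal example are the same in all three proofs.}
\label{tab:steps}
\small
\begin{tabular}{p{.08\textwidth}p{.31\textwidth}p{.31\textwidth}p{.19\textwidth}}
\toprule
Part & Shekhar et al.~\cite{source} & Combination of~\cite{derobertis,bellini} and~\cite{reeb} & This paper\\
\midrule
Envelope
& Reparameterize the density ratio, with $\rho=1$ apart; exchange mass at fixed total; differentiate on each segment; evaluate the endpoints.
& Obtain a root of~\eqref{eq:root}; compare signs at the root; check that a threshold weight attains it; identify it with the least $F_j$.
& Compare signs (Lemma~\ref{lem:shortfall}); rearrange to $\widetilde\mu\ge F_j$.\\
\addlinespace
Span bound
& Bound total variation by a chord, with constant ratios apart; use monotonicity in one endpoint; differentiate in the other; pass to means.
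& Construct a common part of the two laws, with constant ratios apart; check that both remainders are nonnegative; apply AM--GM; pass to means.
& Insert a chord in the same lemma; apply AM--GM.\\
\bottomrule
\end{tabular}
\end{table*}

\section{Conclusion}

The exact envelope and the sharp span bound are two readings of one inequality, obtained by centering scores at their modified mean. The target radius and the moment envelope follow from it as well. The holdout certificate of~\cite[Theorem~4.5]{source} uses the prefix-level theory only through the moment envelope, so it can rest on Corollary~\ref{cor:moment}. Its probabilistic argument and its numerical value are unchanged.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:shortfall}]
Shift $r$ so that $\min r=0$; then $0\le e^r-1\le\rho-1$. By~\eqref{eq:tilt}, $\E_q[e^r(m-f)]=0$. Hence
\[
 \E_q f-m=\E_q[(e^r-1)(m-f)]\le(\rho-1)\,\E_q(m-f)_+.\qedhere
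\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The first equality holds because $\ell-d$ is constant. The quotient rule gives $q_u'(v)=q_u(v)(r(v)-\langle q_u,r\rangle)$, that is, $q_u'=\Sigma_u r$. Pair this with $d$ and integrate over $[0,1]$.

(b) The residual $R\,\mathbf 1_{B_j}$ is admissible, and by~\eqref{eq:tilt} its mean score is $F_j$. Given any admissible $r$, let $j$ count the tokens with $\ell(v)<\widetilde\mu$. The lemma with $f=\ell$ reads
\[
 k_1-\widetilde\mu\le(\rho-1)(\widetilde\mu Q_j-C_j),
\]
which rearranges to $\widetilde\mu\ge F_j$.

(c) Put $R=\osc(r)$, $D=\osc(d)$, and $\Delta=|\widetilde\mu-k_1|$. Take $f=d-\min d$ or $f=\max d-d$, whichever makes $\E_q f-m=\Delta$, where $m=\E_{\widetilde q}f$. Both $f$ and $m$ lie in $[0,D]$, so
\begin{equation}
 D(m-f)_+\le m(D-f);
 \label{eq:chord}
\end{equation}
indeed, the right side is nonnegative and $mf\le Df$. The nonnegative numbers $m$ and $D-\E_q f$ sum to $D-\Delta$. The lemma, \eqref{eq:chord}, and $4xy\le(x+y)^2$ therefore give
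\begin{equation}
 4D\Delta\le4(\rho-1)\,m\,(D-\E_q f)\le(\rho-1)(D-\Delta)^2.
 \label{eq:chain}
\end{equation}
Add $(D-\Delta)^2$ and take square roots to get $D+\Delta\le\sqrt\rho\,(D-\Delta)$. Thus
\[
 \Delta\le D\,\frac{\sqrt\rho-1}{\sqrt\rho+1}
 =D\tanh\frac R4\le\frac{DR}4,
\]
since $\tanh x\le x$ for $x\ge0$.

For sharpness, fix $D,R\ge0$ and choose a positive law $q$ and a set $B$ with $q(B)=1/(1+\sqrt\rho)$. Let $d=D\,\mathbf 1_B$, $r=R\,\mathbf 1_B$, and $z=\log q-d$. By~\eqref{eq:tilt}, $\widetilde q(B)=\sqrt\rho/(1+\sqrt\rho)$, so $\widetilde\mu-k_1=D\tanh(R/4)$.
\end{proof}

This completes the proof of the main theorem. The remaining proofs concern its corollaries.

\begin{proof}[Proof of Corollary~\ref{cor:equality}]
The sharpness computation proves sufficiency, for either sign of $d$. Conversely, equality in the span bound forces equality throughout~\eqref{eq:chain}. Since $D$, $\rho-1$, and all $q(v)$ are positive, both~\eqref{eq:chord} and the pointwise comparison in the lemma are then tight at every token.

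We have $0<m<D$ because $\widetilde q$ is positive. Hence~\eqref{eq:chord} is tight only where $f\in\{0,D\}$. Put $B=\{f=0\}$, so that $d=\pm D\,\mathbf 1_B$ up to a constant. With $\min r=0$, tightness in the lemma gives $e^r=\rho$ on $B$ and $e^r=1$ elsewhere. Finally, equality in AM--GM gives $m=D-\E_q f$, that is, $1-\widetilde q(B)=q(B)$. The modification thus inverts the odds of $B$. It also multiplies them by $\rho$, so the original odds are $\rho^{-1/2}$ and $q(B)=1/(1+\sqrt\rho)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
Let $S_+=\E_q(\ell-\eta)_+$ and $S_-=\E_q(\eta-\ell)_+$. Then $S_->0$ and $S_+-S_-=k_1-\eta>0$. If a residual of span $R$ has $\widetilde\mu\le\eta$, the lemma gives
\[
 S_+-S_-\le k_1-\widetilde\mu
 \le(\rho-1)\E_q(\widetilde\mu-\ell)_+\le(\rho-1)S_-.
\]
Hence $R\ge\log(S_+/S_-)$. For $r=\log(S_+/S_-)\,\mathbf 1_{\{\ell<\eta\}}$ we have $\E_q[e^r(\ell-\eta)]=S_+-(S_+/S_-)S_-=0$, so $\widetilde\mu=\eta$.
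\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moment}]
Each $g\in[0,1]^V$ defines an admissible residual $\log(1+(\rho-1)g)$, under which $f$ has mean
\[
 \frac{\E_q f+(\rho-1)\E_q[gf]}{1+(\rho-1)\E_q g}.
\]
So the ratio in the statement is at most the left side, for every $\theta$. The proof of Theorem~\ref{thm:main}(b) applies to any vector in place of $\ell$. Applied to $-f$, it shows that the left side is attained when $g$ is the indicator of some initial segment in nonincreasing order of $f$. For this $g$ and $\theta=\E_q g$, the inequality $\E_q[gf]\le U_f(\theta)$ gives the reverse bound.
\end{proof}

\section*{GenAI Usage Disclosure}
An AI system wrote this paper, including its proofs.

\end{document}
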